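# Order-optimal rudder bounds for prescribed performance tracking of reentry vehicles with an inexactly measured deflection angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the rudder amplitude that a reentry vehicle needs to keep its tracking error inside a prescribed funnel. We use the constant-speed yaw channel model of Guo, Gu, Han, Guo and Berger. The disturbances on altitude, deflection angle and yaw angle have fixed positive bounds, the altitude is measured exactly, and the initial attitude lies in a fixed box. Let $\delta$ be the speed margin left by the reference, the funnel boundary and the disturbance, let $\rho$ be the clearance of the funnel, and let $\nu$ bound the error of the deflection angle sensor. For small $\delta$ and $\rho$, the least amplitude that suffices in the worst case is of order
$$\rho^{-3}+\delta^{-1}+\min\{\nu,1\}^4\,\delta^{-3}.$$
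The lower bound holds for all causal controllers, even with exact knowledge of the model, the sideslip angle and the yaw rate. Thus any fixed sensor error raises the exponent of $1/\delta$ from one to three. The cubic order is attained by a third-order linear compensator that measures only the altitude.

## I. INTRODUCTION

A reentry vehicle (RV) has to stay close to its planned path throughout a maneuver, and it has to do so with a limited rudder and imperfect sensors. Prescribed performance control [2] and funnel control [3] enforce such error bounds by feedback. Guo et al. [1] applied funnel control to the yaw channel of an RV. There the output is driven through the sine of the deflection angle, so its speed is limited. They gave a sufficient trade-off condition between the reference and the funnel, for an exactly measured state and an unlimited input. They left open how far this condition can be relaxed and what becomes of it under input constraints.

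Both limited inputs and limited measurements have been studied for other system classes. Sufficient input levels for a fixed funnel are given in [4], [5], whereas the controllers in [6], [7] widen the funnel during saturation. Dong, Guo and Berger [8] compute the least input for a scalar second-order plant with measured state. Funnel control without output derivatives is treated in [7], [9], [10], for plants whose high-frequency gain stays away from zero. For the RV this gain is proportional to the cosine of the deflection angle, so it vanishes at the speed limit. Guidance at and beyond such a limit is considered in [11], with known heading. To our knowledge, none of these works bounds the necessary input in terms of the sensor accuracy.

We show that this dependence governs how far the trade-off of [1] can be improved under an input constraint. Under Assumptions 1 and 2 below, we obtain the following results.

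- We prove explicit lower bounds on the rudder amplitude of every causal controller. For a small speed margin $\delta$ and a small sensor error $\nu$, one of them has order $\nu^4/\delta^3$. A drifting sensor bias is enough to cause it.
- We show that a linear compensator fed by the altitude alone achieves funnel tracking for every positive margin. Its tuning needs the control direction and bounds on the plant parameters.
- We construct a second controller, for known input gain, which exploits an accurate sensor. For small margin and clearance, the two controllers match the lower bounds up to constants, uniformly in $\nu$.

Several tools are borrowed. Pairs of indistinguishable signals are a standard source of lower bounds, for instance in robust differentiation [12]. Repeating a hidden binary choice over successive intervals is familiar from optimization with a drifting optimum [13]. The designs use high-gain lead compensation [14], a high-gain observer [15] and switching in the spirit of [5]. Lemma 2 is related to the method of invariant cones for pendulum-like systems [16].

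Section II states the problem. Section III proves the lower bounds, and Section IV designs and analyzes the controllers. Section V combines the results, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. RV Dynamics

The model of [1] is
$$
\begin{aligned}
\dot y_0&=-V\sin y_1+\Delta_0,\\
\dot y_1&=-c_1-c_2y_2+\Delta_1,\\
\dot y_2&=y_3+c_1+c_2y_2+\Delta_2-\Delta_1,\\
\dot y_3&=c_3+c_4y_2+c_5u+\Delta_3 .
\end{aligned}\tag{1}
$$
In the terminology of [1], $y_0$ is the altitude, $y_1$ the deflection angle, $y_2$ the sideslip angle, $y_3$ the yaw rate and $u$ the rudder angle. The speed $V>0$ and the coefficients $c_i$ are constant. We put $g=-c_2c_5$.

**Assumption 1.** We have $g\ne0$. The disturbances are arbitrary measurable functions with $\|\Delta_i\|_\infty\le D_i$, where $0<D_0<V$, $D:=\min\{D_1,D_2\}>0$ and $D_3\ge0$.

**Assumption 2.** The initial values satisfy $|y_i(0)|\le1$ for $i=1,2,3$.

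The deflection angle sensor delivers $\hat y_1=y_1+n$, where $n$ is measurable and $|n(t)|\le\nu$ for all $t$. We write $\nu=\infty$ if there is no such sensor.

### B. Funnel Boundary

Let $z_{\rm ref}$ be a Lipschitz reference and let $\bar\rho$ be a positive, bounded, Lipschitz funnel boundary. The error $e_0=y_0-z_{\rm ref}$ has to satisfy $|e_0(t)|<\bar\rho(t)$ for all $t\ge0$. Put $\varpi=e_0(0)/\bar\rho(0)$.

A *mission* is a triple $(z_{\rm ref},\bar\rho,y(0))$ that satisfies Assumption 2. It has *margin* $\delta>0$ and *clearance* $\rho>0$ if
$$
|\dot z_{\rm ref}|+|\dot{\bar\rho}|+D_0\le V-\delta\quad\text{a.e.},\qquad
(1-|\varpi|)\inf_{t\ge0}\bar\rho(t)\ge\rho. \tag{2}
$$
For comparison, the trade-off condition of [1] reads
$$|\dot{\bar\rho}|+V\bar\rho_1+D_0+(1+V)|\dot z_{\rm ref}|\le\mu V,$$
where $\mu<1$ and $\bar\rho_1>0$ is an auxiliary funnel boundary. It implies the first inequality in (2) with $\delta=(1-\mu)V$. It also forces $|\dot z_{\rm ref}|<1$, while (2) admits every reference speed below $V-D_0$.

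### C. Control Objective

A *controller* is a causal map from the signals $(y_0,\hat y_1,y_2,y_3)$ to a measurable input $u$. Causal means that $u$ on $[0,s)$ depends only on these signals on $[0,s)$. The map may depend on the plant and on the whole mission. A solution is a locally absolutely continuous function that satisfies the closed-loop equations almost everywhere.

The controller *succeeds with amplitude* $U$ if the following holds for all admissible $\Delta_i$ and $n$:

- A solution exists, and every solution can be continued to $[0,\infty)$.
- Every solution satisfies $|e_0|<\bar\rho$ and $\|u\|_\infty\le U$, and $y_1,y_2,y_3$ are bounded.

Let $U^*(\delta,\rho,\nu)$ be the infimum of all $U$ such that every mission with margin $\delta$ and clearance $\rho$ admits a controller that succeeds with amplitude $U$. Our objective is to find the order of $U^*$.

## III. LOWER BOUND ON THE RUDDER AMPLITUDE

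Fix $\tau_0>0$ with $2|c_2|\tau_0+|c_4|\tau_0^2\le1$, and define
$$
\delta_0=\min\Big\{V-D_0,\ \frac V{16},\ \frac{VD^2\tau_0^2}{16}\Big\},\qquad
\rho_0=\frac{D_0\tau_0}2,\qquad
\bar\nu=\min\Big\{\nu,\frac{D_0}{2V}\Big\}.
$$

**Theorem 1.** Let Assumption 1 hold, let $0<\delta\le\delta_0$, and let $z_{\rm ref}(t)=-(V-D_0-\delta)t$. Suppose that a controller succeeds with amplitude $U$ for some initial state and some bounded funnel boundary $\bar\rho$. Then:

- (i) $\displaystyle |g|U>\frac{VD^3}{40\,\delta}$.
- (ii) If $\delta\le V\bar\nu^2/16$, then $\displaystyle |g|U>\frac{V^3D^3\,\bar\nu^4}{5500\,\delta^3}$.
- (iii) If $\bar\rho\equiv\rho\le\rho_0$, then $\displaystyle |g|U>\frac{3D_0^4}{4V\rho^3}$.

This remains true if success is required only for sensor errors with $n(0)=0$ and Lipschitz constant $D$.

The idea behind (ii) is as follows. The deflection angle drifts by $\bar\nu$ in one of two directions, while $n$ and $\Delta_0$ conceal which one. When the concealment ends, the vehicle loses a speed of order $\bar\nu^2$ for a time of order $(\bar\nu/U)^{1/3}$. This can be repeated after a time of order $\bar\nu$.

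*Proof.* For the given reference,
$$
\dot e_0=V(1-\sin y_1)-(D_0-\Delta_0)-\delta. \tag{3}
$$
We construct the disturbances interval by interval. By causality, a solution on $[0,s)$ remains a solution if the disturbances are changed from time $s$ on. By hypothesis it can then be continued with $|u|\le U$. Each construction uses finitely many intervals, so it produces ordinary admissible functions of time.

***Step 1:*** We predict $y_1$ over short times. Throughout, we take $\Delta_3=0$ and $\Delta_1=\Delta_2$. Then the equations for $y_2,y_3$ contain neither $y_1$ nor a disturbance.

Let $P_s$ be the $y_1$-component of the solution of (1) that starts from the state at time $s$ with zero input and zero disturbances. By linearity,
$$
y_1(t)=P_s(t)+\int_s^t\Delta_1(r)\,dr+R_s(t),\qquad R_s(t)=\int_s^th(t-r)u(r)\,dr,
$$
where $h(0)=\dot h(0)=0$ and $\ddot h=g+c_2\dot h+c_4h$. The number $F=\max_{[0,\tau_0]}|\ddot h|$ satisfies
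$$F\le|g|+(|c_2|\tau_0+|c_4|\tau_0^2/2)F\le|g|+F/2.$$
Hence $|h(t)|\le|g|t^2$ on $[0,\tau_0]$, and
$$
|R_s(t)|\le\tfrac13|g|U(t-s)^3\qquad(0\le t-s\le\tau_0). \tag{4}
$$

***Step 2:*** We show that one of two opposite offsets causes a loss of speed. Let $P,b$ be continuous on a compact interval, with $|b|\le1$, and let $\|\cdot\|$ denote the root mean square over that interval. We claim that there is $\sigma\in\{\pm1\}$, depending only on $P$ and $b$, such that every continuous $R$ with $|R|\le\|b\|/4$ satisfies
$$
\operatorname{mean}\big(1-\sin(P+\sigma b+R)\big)\ge\tfrac14\|b\|^2. \tag{5}
$$
The function $f(y)=\sqrt{1-\sin y}=\sqrt2\,|\sin(\pi/4-y/2)|$ has Lipschitz constant $1/\sqrt2$. Moreover,
$$
f(P+b)^2+f(P-b)^2=2-2\sin P\cos b\ge4\sin^2(b/2)\ge\big(\tfrac{23}{24}b\big)^2 .
$$
So $\|f(P+\sigma b)\|\ge\frac{23}{24}\|b\|/\sqrt2$ for one sign $\sigma$. The triangle inequality gives $\|f(P+\sigma b+R)\|\ge\frac{17}{24}\|b\|/\sqrt2$. Since $(17/24)^2>1/2$, (5) follows.

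***Step 3:*** We prove (i). Suppose that $|g|U\le VD^3/(40\delta)$, and put $\tau=4\sqrt{\delta/V}/D$. Then $\tau\le\tau_0$ and $D\tau\le1$.

On $[s,s+\tau]$ let $b(t)=D(t-s)$, so that $\|b\|=D\tau/\sqrt3$. By (4), $|R_s|\le\frac2{15}D\tau\le\|b\|/4$. Choose $\sigma$ by Step 2 for $P_s$ and $b$, and apply $\Delta_0=D_0$, $\Delta_1=\sigma D$ and $n=0$. By (3) and (5),
$$e_0(s+\tau)-e_0(s)\ge\tau\Big(\frac{VD^2\tau^2}{12}-\delta\Big)=\frac{\tau\delta}3 .$$
After finitely many repetitions $e_0$ exceeds $\sup\bar\rho$, a contradiction.

***Step 4:*** We construct two indistinguishable drifts. Assume $\delta\le V\bar\nu^2/16$, which implies $\delta\le D_0$. Start at a time $s$ with $n(s)=0$. Put $s'=s+\bar\nu/D$ and $b(t)=D(t-s)$ on $[s,s']$.

In *scenario* $+$ we apply $\Delta_1=D$ and $n=-b$, so that $y_1=\hat y_1+b$. To define $\Delta_0$, split $[s,s')$ into finitely many subintervals of a length $\ell\le\tau_0$ with $|g|U\ell^3/3\le\delta/(8V)$. On the subinterval that starts at $s_1$, the function $Q=P_{s_1}-b(s_1)$ is determined by the state at $s_1$. By (4), $|\hat y_1-Q|\le\delta/(8V)$. Put
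$$
G=V\big(\sin(\hat y_1-b)-\sin(\hat y_1+b)\big),\qquad
\hat G=V\big(\sin(Q-b)-\sin(Q+b)\big).
$$
Then $|G-\hat G|\le\delta/4$ and $|\hat G|\le2V\bar\nu\le D_0$. On this subinterval we apply
$$\Delta_0^+=D_0-\delta/4-\max\{\hat G,0\}\in[-\delta/4,\,D_0].$$
This yields a closed-loop solution up to time $s'$.

Along that solution, $G$ is a fixed function of time. We define *scenario* $-$ by $\Delta_1=-D$, $n=b$ and
$$\Delta_0^-=\Delta_0^++G=D_0-\delta/4+\min\{\hat G,0\}+(G-\hat G)\in[-\delta/2,\,D_0].$$
Keep $u,y_0,y_2,y_3$ from scenario $+$ and replace $y_1$ by $\hat y_1-b$. These functions satisfy (1) in scenario $-$, and all four measured signals are unchanged. Hence they also form a closed-loop solution.

The error $e_0$ is the same in both scenarios. By (3), it satisfies on $[s,s']$
$$
\begin{aligned}
\dot e_0&\ge V\big(1-\sin(\hat y_1+b)\big)-\max\{G,0\}-\tfrac32\delta\\
&=V\big(1-\max_\pm\sin(\hat y_1\pm b)\big)-\tfrac32\delta\ \ge\ -\tfrac32\delta .
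\end{aligned}\tag{6}
$$

***Step 5:*** We prove (ii). Suppose that $|g|U\le V^3D^3\bar\nu^4/(5500\delta^3)$, and put
$$\tau=\frac{16\delta}{DV\bar\nu}\le\frac{4\sqrt{\delta/V}}D\le\tau_0.$$
By (4), $|R_{s'}|\le\frac{4096}{16500}\bar\nu<\bar\nu/4$ on $[s',s'+\tau]$.

The two states reached at time $s'$ in Step 4 differ only in $y_1$, by $2\bar\nu$. Their predictions are therefore $P\pm\bar\nu$ for a common function $P$. Choose $\sigma$ by Step 2 for $P$ and the constant offset $\bar\nu$, and adopt scenario $\sigma$ on $[s,s')$. On $[s',s'+\tau)$ apply $\Delta_0=D_0$, $\Delta_1=0$ and $n=-\sigma\bar\nu$. By (3) and (5), $e_0$ increases on this interval by at least
$$\tau\Big(\frac{V\bar\nu^2}4-\delta\Big)\ge\frac{3V\bar\nu^2\tau}{16}=\frac{3\delta\bar\nu}D.$$
Then return $n$ linearly to zero in time $\bar\nu/D$, still with $\Delta_0=D_0$ and $\Delta_1=0$. During that time $\dot e_0\ge-\delta$.

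Together with (6), the whole cycle increases $e_0$ by at least $(3-\frac32-1)\delta\bar\nu/D>0$. It ends with $n=0$, so it can be repeated until $e_0$ exceeds $\sup\bar\rho$. This is a contradiction.

***Step 6:*** We prove (iii). Put $\tau=2\rho/D_0\le\tau_0$ and
$$E=e_0(0)-\int_0^\tau(V\sin P_0+\dot z_{\rm ref})\,dt.$$
Choose $\sigma\in\{\pm1\}$ with $\sigma E\ge0$, and apply $\Delta_0=\sigma D_0$, $\Delta_1=0$ and $n=0$. By (4),
$$\rho>\sigma e_0(\tau)\ge D_0\tau-V\int_0^\tau|R_0|\,dt\ge2\rho-\frac{V|g|U\tau^4}{12}.$$
Rearranging gives (iii). All sensor errors used above start at zero and have Lipschitz constant $D$. ∎

Note that the violation occurs in finite time. The unboundedness of the ramp therefore plays no role.

## IV. CONTROLLER DESIGN

### A. Control law design

Consider a mission with margin $\delta$ and clearance $\rho$. We work with the shifted error
$$e=e_0-\varpi\bar\rho .$$
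By (2), $|e|<\rho$ implies $|e_0|<\bar\rho$. Furthermore, $e(0)=0$, $|\dot e|\le2V$, and for $\sigma=\pm1$,
$$
\sigma\dot e\le V(1-\sigma\sin y_1)-\delta\le\tfrac V2\big(\tfrac\pi2-\sigma y_1\big)^2-\delta. \tag{7}
$$

In the coordinates $p_1=y_1$, $p_2=-c_1-c_2(y_1+y_2)$, $p_3=-c_2y_3-c_4y_1$, the last three equations of (1) become
$$
\dot p_1=p_2+d_1,\qquad\dot p_2=p_3+d_2,\qquad\dot p_3=gu+d_3, \tag{8}
$$
where
$$d_1=c_2y_1+\Delta_1,\quad d_2=c_4y_1-c_2\Delta_2,\quad d_3=c_1c_4-c_2c_3-c_2\Delta_3-c_4\Delta_1.$$
Since $c_2\neq0$, boundedness of $p$ implies boundedness of $y_1,y_2,y_3$.

Both control laws pass a signal $\xi_0$ through the filter
$$
\dot\xi_i=\lambda(\xi_{i-1}-\xi_i),\qquad\xi_i(0)=0\qquad(i=1,2,3). \tag{9}
$$
The first three derivatives of $\xi_3$ are linear combinations of $\xi_0,\dots,\xi_3$, so no measurement is differentiated. From (9),
$$
|\xi_i|\le\sup|\xi_0|,\qquad|\xi_3^{(j)}|\le(2\lambda)^j\sup|\xi_0|\qquad(j\le3). \tag{10}
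$$

**Law A (altitude only).** With parameters $k,\lambda>0$, set
$$
\xi_0=ke,\qquad\theta=\xi_3,\qquad gu=\theta^{(3)}+3\ddot\theta+3\dot\theta+\theta. \tag{11}
$$
The transfer function from $e$ to $u$ is
$$\kappa\Big(\frac{1+s}{1+s/\lambda}\Big)^3,\qquad\kappa=k/g .$$

**Law B (altitude and deflection angle).** The parameters are $k,\lambda,\varepsilon,\eta,T>0$. Let $\sigma_j=1$ if $e(jT)\ge0$, and $\sigma_j=-1$ otherwise. The slot $[jT,(j+1)T)$ is a *turn* if $j=0$ or $\sigma_j\ne\sigma_{j-1}$. A *hold* is a maximal union of consecutive slots that are not turns.

A coarse command starts at $\theta_c(0)=\hat y_1(0)$. On slot $j$ it is
$$
\theta_c(t)=\theta_c(jT)+\big(\sigma_j(\tfrac\pi2-\eta)-\theta_c(jT)\big)\,q(t/T-j),\qquad q(r)=10r^3-15r^4+6r^5 .
$$
Thus $\theta_c$ is $C^2$, and it equals $\sigma(\pi/2-\eta)$ during a hold with sign $\sigma$.

A fine correction is generated from the altitude. During turns we set $\xi_0=0$. During a hold with sign $\sigma$ and starting time $t_a$ we set
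$$
\xi_0=\sigma\min\{w,2\eta\},\qquad w(t)=k\Big(\sigma e(t)-\min_{[t_a,t]}\sigma e\Big). \tag{12}
$$
The total command $\theta=\theta_c+\xi_3$ is tracked by
$$
gu=\theta^{(3)}-\varepsilon^{-3}K\zeta,\qquad
\varepsilon\dot\zeta=H_c\zeta+L(\hat y_1-\theta-\zeta_1),\qquad\zeta(0)=0 . \tag{13}
$$
Here and below,
$$
K=(1,3,3),\quad L=\begin{pmatrix}3\\3\\1\end{pmatrix},\quad
H_c=\begin{pmatrix}0&1&0\\0&0&1\\-1&-3&-3\end{pmatrix},\quad
H=\begin{pmatrix}-3&1&0\\-3&0&1\\-1&0&0\end{pmatrix}.
$$
Both $H_c$ and $H$ have the characteristic polynomial $(s+1)^3$.

Under Law A, the right-hand side of the closed loop is measurable in time and globally Lipschitz in the state. Under Law B, it is on each slot a causal functional that is globally Lipschitz in the supremum norm. In both cases, successive approximation gives a unique solution on $[0,\infty)$.

### B. Stability Analysis

We first bound the offset $x_1=y_1-\theta$ independently of the gains.

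**Lemma 1.** Let Assumptions 1 and 2 hold. There is $M\ge1$, depending only on upper bounds for $|c_1|,\dots,|c_4|$ and $D_1,D_2,D_3$, such that the following holds on every interval $[0,t_1]$ on which $|y_1|\le\pi$.

- Under Law A, $|x_1|\le M$ and $|\dot x_1|\le M$.
- Under Law B with $\nu\le\varepsilon\le1$, we have $|x_1|\le M\varepsilon$, $|\dot x_1|\le M$ and $|K\zeta|\le M\varepsilon$.

In either case, if $|y_1|\le\pi$ for all times and $\theta,\dot\theta,\ddot\theta$ are bounded, then $p$ is bounded.

*Proof.* The vectors $p(0)$ and $d=(d_1,d_2,d_3)^\top$ are bounded in terms of the stated data. Under Law A, put
$$x=(p_1-\theta,\ p_2-\dot\theta-3\theta,\ p_3-\ddot\theta-3\dot\theta-3\theta)^\top .$$
Using (8), (11) and $\theta=y_1-x_1$, we obtain
$$\dot x=Hx+Ly_1+d,\qquad x(0)=p(0).$$
Since $H$ is Hurwitz, $x$ and $\dot x$ are bounded as claimed.

Under Law B, put
$$\chi=\big(x_1,\ \varepsilon(p_2-\dot\theta),\ \varepsilon^2(p_3-\ddot\theta)\big)^\top,\qquad\tilde d=(\varepsilon d_1,\varepsilon^2d_2,\varepsilon^3d_3)^\top .$$
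Then (8) and (13) give
$$
\varepsilon(\dot\chi-\dot\zeta)=H(\chi-\zeta)-Ln+\tilde d,\qquad
\varepsilon\dot\chi=H_c\chi+\big(0,0,K(\chi-\zeta)\big)^\top+\tilde d .
$$
In the time $t/\varepsilon$ this is a fixed exponentially stable linear system. Its inputs are $O(\varepsilon)$, and so is the initial value $\chi(0)=(-n(0),\varepsilon p_2(0),\varepsilon^2p_3(0))^\top$. Hence $\chi$ and $\zeta$ are $O(\varepsilon)$, and $\dot x_1=\chi_2/\varepsilon+d_1$ is $O(1)$.

The last assertion follows from the definitions of $x$ and $\chi$. ∎

The main difficulty is that the feedback changes sign when $|y_1|$ passes $\pi/2$. The next lemma shows that the filter lag does not carry the deflection angle across this value. Put
$$\gamma=\tfrac15\sqrt{\delta/V}.$$

**Lemma 2.** Let $A\ge5\gamma$, $k\delta\ge2M$ and $\lambda\ge30kVA$. Let $a_0,\dots,a_3$ be absolutely continuous on $[t_0,t_1]$, with $|a_3|\le A$ and $\gamma\le a_i(t_0)\le2a_0(t_0)$ for all $i$. Suppose that almost everywhere
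$$
\begin{aligned}
&|\dot a_i-\lambda(a_{i-1}-a_i)|\le M&&(i=1,2,3),\\
&\dot a_0\ge-M-\tfrac12kVa_3^2,\\
&\dot a_0\ge k\delta-M-\tfrac12kVa_3^2&&\text{whenever }0<a_0\le\gamma .
\end{aligned}\tag{14}
$$
Then $a_0\ge\gamma$ and $a_3\ge3\gamma/4$ on $[t_0,t_1]$.

*Proof.* The hypotheses give $\lambda\gamma\ge150kV\gamma^2=6k\delta\ge12M$. Let $t^*$ be the supremum of all $t\le t_1$ such that $|a_3|<5a_0$ on $[t_0,t]$. We argue on $[t_0,t^*)$, where $a_0>0$.

If $a_0\le\gamma$, then $Va_3^2\le\delta$, so $\dot a_0\ge k\delta/2-M\ge0$. Therefore $a_0\ge\gamma$ throughout. It follows that
$$M\le\lambda a_0/12,\qquad \tfrac12kVa_3^2\le\tfrac52kVAa_0\le\lambda a_0/12,$$
and hence $\dot a_0\ge-\lambda a_0/6$.

We now show by induction that
$$(1-i/12)\gamma\le a_i\le(i+1)a_0\qquad(i=0,\dots,3).$$
The case $i=0$ is done. Assume the claim for $i-1$. The function $W=a_i-(i+1)a_0$ satisfies
$$\dot W\le-\lambda W+\lambda a_0\Big(-1+\frac1{12}+\frac{i+1}6\Big)\le-\lambda W .$$
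The function $W=(1-i/12)\gamma-a_i$ also satisfies $\dot W\le-\lambda W$, because $M\le\lambda\gamma/12$. Both are nonpositive at $t_0$, so they remain nonpositive.

By continuity, $0<a_3\le4a_0<5a_0$ at $t^*$. Hence $t^*=t_1$. ∎

**Theorem 2.** Consider (1) under Assumptions 1 and 2, and a mission with margin $\delta$ and clearance $\rho$. Apply Law A with
$$
k\ge\max\Big\{\frac{2M}\delta,\ \frac{M+2}\rho\Big\},\qquad\lambda\ge30\pi Vk. \tag{15}
$$
Then the solution has the following properties:

- $\sup|e|<\rho$, so the tracking error stays inside the funnel;
- $|y_1|\le\pi/2-3\gamma/4$, and $y_2,y_3$ are bounded;
- $|gu|\le(M+2)(1+2\lambda)^3$.

With equality in both parts of (15), $\|u\|_\infty\le C(\delta^{-3}+\rho^{-3})$, where $C$ depends only on $M,V,g$.

*Proof.* ***Step 1:*** We bound the deflection angle. Let $|y_1|\le\pi/2$ on $[0,t_1]$. For $\sigma=\pm1$ define
$$a_i=\tfrac\pi2-\sigma(x_1+\xi_i)\qquad(i=0,\dots,3).$$
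Then $a_3=\pi/2-\sigma y_1\in[0,\pi]$. At time zero all $a_i$ are equal, and their value is at least $\pi/2-1>\gamma$.

The first line of (14) follows from (9) and Lemma 1. The other two follow from $\dot a_0=-\sigma\dot x_1-k\sigma\dot e$ and (7). Lemma 2 with $A=\pi$, applied for both signs, yields on $[0,t_1]$
$$|y_1|\le\pi/2-3\gamma/4,\qquad|x_1+ke|<\pi/2 .$$
By continuity $|y_1|$ never reaches $\pi/2$, so these bounds hold for all times.

***Step 2:*** We bound the remaining signals. Step 1 gives $|\xi_0|=k|e|\le M+\pi/2$, so $\sup|e|<\rho$ by (15). The input bound follows from (10) and (11). The state is bounded by (10) and Lemma 1. The final estimate follows by inserting (15) and using $\delta<V$. ∎

Law A is implemented through $\kappa$ and $\lambda$ alone. If the sign of $g$ and bounds $0<g_-\le|g|\le g_+$ are known, then (15) can be ensured by choosing first $\kappa$, with the sign of $g$, and then $\lambda$. Unlike the controller of [1], Law A needs such parameter bounds. In return it needs no angle or rate measurement and no derivative of the reference.

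**Theorem 3.** Consider (1) under Assumptions 1 and 2, and a mission with margin $\delta$ and clearance $\rho$. Suppose that $\varepsilon:=\max\{\nu,\sqrt{\delta/V}\}\le1/(4M)$. Apply Law B with
$$
\eta=2M\varepsilon,\qquad T=\frac\rho{8V},\qquad k=\frac{2M}\delta+\frac{8\eta}\rho,\qquad\lambda=120V\eta k+\frac6T. \tag{16}
$$
Then the solution has the following properties:

- $|e|\le3\rho/4$, so the tracking error stays inside the funnel;
- $y_1,y_2,y_3$ are bounded;
- $\|u\|_\infty\le C(\rho^{-3}+\delta^{-1}+\nu^4\delta^{-3})$, where $C$ depends only on $M,V,g$.

*Proof.* ***Step 1:*** We show that the attitude is bounded. We have $\eta\le1/2$ and $|\hat y_1(0)|\le5/4$, so $|\theta_c|\le\pi/2$. By (10) and (12), $|\xi_i|\le2\eta$. As long as $|y_1|\le\pi$, Lemma 1 gives $|x_1|\le\eta/2$, and hence
$$|y_1|\le\pi/2+5\eta/2<\pi .$$
Thus Lemma 1 applies for all times. Since $\theta,\dot\theta,\ddot\theta$ are bounded, so are $y_2$ and $y_3$.

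***Step 2:*** We show that the error barely grows during a hold. Consider a hold with sign $\sigma$ and starting time $t_a$. Define
$$a_i=\eta-\sigma(x_1+\xi_i)\qquad(i=0,\dots,3).$$
Then $a_3=\pi/2-\sigma y_1$ and $|a_3|\le A:=4\eta$. We have $\gamma\le\varepsilon/5\le\eta/10$. So, by (16), the parameters satisfy the requirements of Lemma 2.

The hold is preceded by a turn, during which $\xi_0=0$. Since $\lambda T\ge6$,
$$
|\xi_i(t_a)|\le2\eta\big(1+\lambda T+\tfrac12\lambda^2T^2\big)\exp(-\lambda T)\le50\eta\exp(-6)<\eta/8\qquad(i=1,2,3).
$$
Also $\xi_0(t_a)=0$, so $a_0(t_a)\ge\eta/2$. Therefore $\gamma\le a_i(t_a)\le2a_0(t_a)$ for all $i$.

It remains to check (14). Its first line follows from (9) and Lemma 1. Almost everywhere, the derivative of $\sigma\xi_0$ equals $k\sigma\dot e$ where $0<w<2\eta$, and it vanishes elsewhere. With (7), this gives the second line. If $0<a_0\le\gamma$, then
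$$\sigma\xi_0=\eta-\sigma x_1-a_0\in(0,3\eta/2).$$
In that case $0<w<2\eta$, and (7) gives the third line.

Lemma 2 now yields $a_0>0$ during the hold. Hence $\sigma\xi_0<3\eta/2$, so $w<2\eta$, and
$$
\sigma e(t)\le\sigma e(t_a)+2\eta/k\le\sigma e(t_a)+\rho/4. \tag{17}
$$

***Step 3:*** We bound the error. At the start of a turn, either $t=0$ or $e$ has a zero in the closure of the preceding slot. Since $|\dot e|\le2V$, it follows that $|e|\le4VT=\rho/2$ up to the end of the turn.

During a following hold, (17) gives $\sigma e\le3\rho/4$. Each slot of the hold starts with $\sigma e\ge0$, so also $\sigma e\ge-2VT=-\rho/4$.

***Step 4:*** We bound the input. Since $|q'''|\le60$ on $[0,1]$, (10), (13) and Lemma 1 give
$$|gu|\le60\pi T^{-3}+16\eta\lambda^3+M\varepsilon^{-2}.$$
By (16) and $\eta\le1/2$,
$$\lambda\le480M^2V\varepsilon/\delta+288V/\rho .$$
Hence $|gu|$ is at most a constant times $\rho^{-3}+\varepsilon^4\delta^{-3}+\varepsilon^{-2}$. The claim follows from $\varepsilon^4\le\nu^4+\delta^2/V^2$ and $\varepsilon^{-2}\le V/\delta$. ∎

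## V. THE RESULTING TRADE-OFF

**Theorem 4.** Let Assumptions 1 and 2 hold. There are constants $c,C>0$, depending only on $V$, the $c_i$ and the $D_i$, such that for all $0<\delta\le\delta_0$, $0<\rho\le\rho_0$ and $\nu\in[0,\infty]$,
$$
c\,\Phi\le U^*(\delta,\rho,\nu)\le C\,\Phi,\qquad
\Phi=\frac1{\rho^3}+\frac1\delta+\frac{\min\{\nu,1\}^4}{\delta^3}.
$$

*Proof.* For the lower bound, take the ramp of Theorem 1 with $\bar\rho\equiv\rho$ and $y(0)=0$. This mission has margin $\delta$ and clearance $\rho$. Parts (iii) and (i) give the first two terms of $\Phi$. For the third term, observe that $\bar\nu\ge\frac{D_0}{2V}\min\{\nu,1\}$. If $\delta\le V\bar\nu^2/16$, part (ii) applies. Otherwise $\bar\nu^4\delta^{-3}<256/(V^2\delta)$, and part (i) suffices.

For the upper bound, use Theorem 3 if $\varepsilon=\max\{\nu,\sqrt{\delta/V}\}\le1/(4M)$. Otherwise
$$1\le(4M)^4\big(\min\{\nu,1\}^4+\delta^2/V^2\big),$$
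so the bound of Theorem 2 is at most a constant times $\Phi$. ∎

Theorem 4 can be read as a speed limit under an input constraint. Fix $\rho\le\rho_0$ and let the rudder limit $U$ be large. Solving for $\delta$ shows that the infimum of the margins for which all missions are feasible has order
$$
U^{-1}+\min\{\nu,1\}^{4/3}\,U^{-1/3}.
$$
Thus the admissible value of $|\dot z_{\rm ref}|+|\dot{\bar\rho}|$ tends to $V-D_0$ for every sensor, and the sensor determines the rate. Table I lists the regimes.

**TABLE I.** Order of the least rudder amplitude as $\delta\to0$, for fixed $\rho\le\rho_0$.

| Deflection angle sensor | Order of $U^*$ | Attained by |
|---|---|---|
| exact, or $\nu=O(\delta^{1/2})$ | $\delta^{-1}$ | Law B |
| $\nu=\delta^{\alpha}$ with $0<\alpha<1/2$ | $\delta^{-(3-4\alpha)}$ | Law B |
| any fixed $\nu>0$ | $\delta^{-3}$ | Law A |
| none | $\delta^{-3}$ | Law A |

In particular, the order of exact state feedback is retained if and only if $\nu=O(\sqrt\delta)$. A sensor of fixed positive error bound, even combined with exact sideslip and yaw rate measurements, improves on altitude feedback only by a factor that stays bounded as $\delta\to0$.

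The vehicle simulated in [1] satisfies both assumptions, with $D_0=5/57.3$, $D=0.2/57.3$ and $g<0$. Its trade-off condition in [1] confines the reference speed to less than 1 m/s at a flight speed of Mach 5. Theorem 2 covers every reference speed below $V-D_0$, provided that enough rudder amplitude is available.

These results concern the model (1). Small margins involve deflection angles near $\pm\pi/2$ and large inputs, where linear aerodynamics is an idealization. We have not optimized the constants, and (15) and (16) are not meant as practical tuning rules.

## VI. CONCLUSION

For the RV model of [1], under Assumptions 1 and 2 and for small margin and clearance, we determined the order of the least rudder amplitude for funnel tracking. Approaching the speed limit costs an amplitude of order $1/\delta$ with an exact deflection angle. It costs order $1/\delta^3$ with any fixed sensor error, and linear altitude feedback attains that order. The sharp constants, their dependence on the disturbance bounds, and the effect of noise on the altitude measurement remain open. So does the question whether a controller without parameter bounds can attain the same orders.
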